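# A Short Proof of the Bernstein-Type Inequality for Widely Dependent Sequences, with an Application to Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Shen's Bernstein-type inequality for widely orthant dependent random variables, with the same constants. Its only analytic step is the sign of one second derivative. Under Shen's conditions on the weights, the regression function and the dominating coefficients, a single truncation then gives both of Shen's strong consistency theorems for fixed design regression, provided the errors come from one sequence. If only the distribution of each row of errors is prescribed, those two theorems are false as stated. We show that they become true with third and sixth moments in place of second and fourth moments, and that these orders cannot be lowered.

## 1. Introduction

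Bernstein's inequality bounds the tail of a sum of bounded random variables in terms of their variances. The main theorem of Shen [1, Theorem 4] extends it to widely dependent (WD) random variables, and [1, Theorems 6 and 7] apply it to nonparametric regression. Our aim is to simplify the proofs of both the inequality and its application.

**1.1. Brief Review.** In fixed design regression one observes

$$Y_{ni}=m(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n, \tag{1}$$

at known points $x_{ni}$ of a compact set $A$ in Euclidean space. The row $(\varepsilon_{n1},\dots,\varepsilon_{nn})$ is distributed as the first $n$ terms of a sequence $\{\varepsilon_i\}$. Given deterministic weights $W_{ni}(x)$, the unknown value $m(x)$ is estimated by

$$m_n(x)=\sum_{i=1}^n W_{ni}(x)Y_{ni}. \tag{2}$$

Georgiev [2] studied this estimator for independent errors, Liang and Jing [3] for negatively associated errors, and Yang et al. [4] for negatively orthant dependent errors. Shen [1] treated WD errors. Later consistency results under wide dependence are due to He [5], Chen et al. [6] and Zhu et al. [7], among others.

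The shortest proofs of Bernstein's inequality that we have found use the exponential Markov inequality and bound the moment generating function in one of two ways. The first expands the exponential, uses $j!\ge 2\cdot3^{j-2}$ and sums a geometric series. This is the method of [1]. Its one-sided version needs a separate estimate for negative arguments; see the compact proof for independent variables in Norets and Stenborg Petterson [8, Lemma B.1]. The second way goes through Bennett's bound [9]. It shows that $(e^u-1-u)/u^2$ is increasing, and then needs a further inequality to reach Bernstein's form. Lim [10, Lemma 28] takes this route, and Lita da Silva [11, Lemma 1] proves Bennett's bound under orthant dependence.

We keep the Markov inequality and the classical choice of its parameter. The remaining estimates are replaced by the single observation $(1-u)e^u\le1$, so no series, higher moments or distinction of signs is needed. This proves [1, Theorem 4] in full.

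For the application we keep Shen's plan of combining Bernstein's inequality with Kronecker's lemma. In [1], each error is cut into three pieces, each piece is centered, and the argument is run once for each theorem. We use instead the one-sided truncation of Fuk and Nagaev [12], which also appears in [11, Lemma 2]. It needs no centering, and one pointwise bound handles the remainder in both theorems.

That argument proves [1, Theorems 6 and 7] when $\varepsilon_{ni}=\varepsilon_i$. In [1] they are stated for every array allowed in (1), and in that generality they are false (Example 8). Theorem 6 below gives a corrected statement for arrays.

**1.2. Wide Dependence.** The following notion is due to Wang et al. [13].

**Definition 1.** A sequence $\{\varepsilon_i\}$ is *widely upper orthant dependent* (WUOD) if there are finite numbers $g_U(n)$ such that

$$P(\varepsilon_1>x_1,\dots,\varepsilon_n>x_n)\le g_U(n)\prod_{i=1}^nP(\varepsilon_i>x_i) \tag{3}$$

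for all $n$ and all real $x_1,\dots,x_n$. It is *widely lower orthant dependent* (WLOD) if, likewise,

$$P(\varepsilon_1\le x_1,\dots,\varepsilon_n\le x_n)\le g_L(n)\prod_{i=1}^nP(\varepsilon_i\le x_i). \tag{4}$$

It is *widely orthant dependent* (WOD) if both hold, and we then put $g(n)=\max\{g_U(n),g_L(n)\}$.

We shall apply continuous functions $f_1,\dots,f_n:\mathbb R\to\mathbb R$ to the sequence in one of two cases:

- **(U)** the sequence is WUOD, every $f_i$ is nondecreasing, and $K=g_U(n)$;
- **(L)** the sequence is WLOD, every $f_i$ is nonincreasing, and $K=g_L(n)$.

Dependence enters only through the next fact. It is known from [13], and we include its proof.

**Proposition 2.** *In either case, if the $f_i$ are nonnegative, then*

$$E\prod_{i=1}^n f_i(\varepsilon_i)\le K\prod_{i=1}^nEf_i(\varepsilon_i). \tag{5}$$

*Proof.* By taking limits, (3) and (4) also hold for $x_i\in[-\infty,\infty]$. In case (U), each event $\{f_i(\varepsilon_i)>z_i\}$ has the form $\{\varepsilon_i>x_i\}$, so

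$$P\big(f_i(\varepsilon_i)>z_i\text{ for all }i\le n\big)\le K\prod_{i=1}^nP\big(f_i(\varepsilon_i)>z_i\big).$$

Integrating over $(z_1,\dots,z_n)\in(0,\infty)^n$ gives (5) by Tonelli's theorem. In case (L), use the events $\{f_i(\varepsilon_i)\ge z_i\}$, which have the form $\{\varepsilon_i\le x_i\}$. □

Section 2 proves the inequality, and Section 3 treats the regression estimator.

Below, $C$ is a positive constant that is independent of $n$ and may change from line to line. We write $s^\pm=\max\{\pm s,0\}$, $S_n=\sum_{i=1}^n\varepsilon_i$ and $L_n=\log^{3/2}n$. Section 3 uses the growth condition of [1]:

$$\lim_{n\to\infty}g(n)e^{-dL_n}=0\quad\text{for every }d>0. \tag{6}$$

Taking $d=c/2$ and noting that $L_n/\log n\to\infty$, we see that (6) implies

$$\sum_n g(n)e^{-cL_n}<\infty\quad\text{for every }c>0. \tag{7}$$

## 2. The Bernstein-Type Inequality for WD Random Variables

Inequalities (9) and (10) below are [1, Theorem 4]. The form (8) has the same proof and is the one used in Section 3.

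**Theorem 3.** *In case (U) or (L), put $X_i=f_i(\varepsilon_i)$. Let $b,v>0$, and suppose that $X_i\le b$ and $EX_i\le0$ for each $i$, and that $\sum_{i=1}^nEX_i^2\le v$. Then for every $y>0$,*

$$P\Big(\sum_{i=1}^nX_i\ge y\Big)\le K\exp\Big\{-\frac{y^2}{2v+(2/3)by}\Big\}. \tag{8}$$

*In particular, let $E\varepsilon_i=0$, $|\varepsilon_i|\le b$ and $B_n^2=\sum_{i=1}^nE\varepsilon_i^2$. If the sequence is WUOD, then*

$$P(S_n\ge y)\le g_U(n)\exp\Big\{-\frac{y^2}{2B_n^2+(2/3)by}\Big\}, \tag{9}$$

*and if it is WOD, then*

$$P(|S_n|\ge y)\le 2g(n)\exp\Big\{-\frac{y^2}{2B_n^2+(2/3)by}\Big\}. \tag{10}$$

*Proof.* For every real $u$,

$$(3-u)(e^u-1-u)\le\tfrac32u^2. \tag{11}$$

Indeed, the left side minus the right side vanishes at $0$ together with its derivative, and its second derivative is $(1-u)e^u-1\le0$.

Put $t=y/(v+by/3)$ and $u=tX_i$. Then $3-u\ge3-tb=3tv/y$ and $e^u-1-u\ge0$, so (11) gives

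$$e^{tX_i}\le1+tX_i+\frac{ty}{2v}X_i^2. \tag{12}$$

By Markov's inequality, (5) applied to the functions $e^{tf_i}$, and $1+s\le e^s$,

$$P\Big(\sum_{i=1}^nX_i\ge y\Big)\le Ke^{-ty}\prod_{i=1}^n\Big(1+\frac{ty}{2v}EX_i^2\Big)\le Ke^{-ty/2}.$$

This is (8). For (9) and (10), take $v=B_n^2$ with $X_i=\varepsilon_i$ and then with $X_i=-\varepsilon_i$. If $B_n=0$, then $S_n=0$ a.s. and there is nothing to prove. □

*Remark 4.* Inequality (11) is not new: it is the usual scalar bound behind Bernstein's inequality, with its denominator cleared. The gain is that in this form it holds on the whole line and is verified by one computation. Clearing a denominator before differentiating is a familiar device; compare McDiarmid's comparison of the Bennett and Bernstein exponents [14].

## 3. Strong Consistency of the Regression Estimator under WD Errors

Fix $x\in A$ and write $W_{ni}=W_{ni}(x)$. The conditions of [1] are as follows.

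- $(A_1)$ $\big|\sum_{i=1}^nW_{ni}-1\big|=O(n^{-1/4})$.
- $(A_2)$ $\sum_{i=1}^n|W_{ni}|\le C$ and $\max_{i\le n}|W_{ni}|=O(n^{-1/2}/L_n)$.
- $(A_3)$ $\sum_{i=1}^n|W_{ni}|\,|m(x_{ni})-m(x)|\,I(\|x_{ni}-x\|>\sigma n^{-1/4})=O(n^{-1/4})$ for some $\sigma>0$.
- $(A_4)$ $|m(z)-m(x)|\le C\|z-x\|$ for all $z\in A$ near $x$.

As in [1], these conditions give

$$m_n(x)-m(x)=\sum_{i=1}^nW_{ni}\varepsilon_{ni}+O(n^{-1/4}). \tag{13}$$

Indeed, the remainder is $\sum_iW_{ni}(m(x_{ni})-m(x))+m(x)(\sum_iW_{ni}-1)$. Design points within distance $\sigma n^{-1/4}$ of $x$ are controlled by $(A_2)$ and $(A_4)$, the other points by $(A_3)$, and the last term by $(A_1)$.

For $2\le p\le4$ and $n\ge3$, put

$$r_n=n^{1/p-1/2},\qquad b_n=r_n/L_n.$$

**Theorem 5.** *Let $\{\varepsilon_i\}$ be a mean zero WOD sequence satisfying (6), with $\sup_iE|\varepsilon_i|^p<\infty$ for some $p\in[2,4]$. Under $(A_2)$,*

$$\sum_{i=1}^nW_{ni}\varepsilon_i=o(r_n)\quad\text{a.s.} \tag{14}$$

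*Hence, if $(A_1)$–$(A_4)$ hold and $\varepsilon_{ni}=\varepsilon_i$, then almost surely*

$$m_n(x)\to m(x)\ \text{ when }p=2,\qquad m_n(x)-m(x)=O(n^{-1/4})\ \text{ when }p=4. \tag{15}$$

*Proof.* Let $w_{ni}$ be any one of the four arrays $W_{ni}^+$, $-W_{ni}^+$, $W_{ni}^-$, $-W_{ni}^-$. For (14) it suffices to show that $\limsup_n r_n^{-1}\sum_iw_{ni}\varepsilon_i\le0$ a.s.

Put $X_{ni}=\min\{w_{ni}\varepsilon_i,b_n\}$. The $w_{ni}$ have a common sign, so we are in case (U) or (L). Also $EX_{ni}\le0$, and since $r_n^2\ge n^{-1/2}$,

$$\sum_iEX_{ni}^2\le C\sum_iw_{ni}^2\le Cn^{-1/2}/L_n\le Cr_nb_n.$$

For each $\eta>0$, (8) therefore gives

$$P\Big(\sum_iX_{ni}\ge\eta r_n\Big)\le g(n)\exp\Big\{-\frac{\eta^2L_n}{C+\eta}\Big\}. \tag{16}$$

By (7) and the Borel–Cantelli lemma, $\limsup_n r_n^{-1}\sum_iX_{ni}\le0$ a.s.

For all real $s$ and $b>0$ we have $s\le\min\{s,b\}+b|s/b|^p$. Since $|w_{ni}/b_n|^p\le C/n$ by $(A_2)$, it follows that

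$$\frac1{r_n}\sum_{i=1}^nw_{ni}\varepsilon_i\le\frac1{r_n}\sum_{i=1}^nX_{ni}+\frac{C}{nL_n}\sum_{i=1}^n|\varepsilon_i|^p. \tag{17}$$

The series $\sum_{i\ge2}|\varepsilon_i|^p/(iL_i)$ has finite mean, so it converges a.s. By Kronecker's lemma, the last term of (17) tends to $0$ a.s. This proves (14), and (15) follows from (13). □

For a general array in (1), equality in distribution transfers (14) only as convergence in probability. In [1, (31)–(32)], Kronecker's lemma is applied to terms that depend on $n$, which is not justified. It is classical that strong laws for arrays require higher moments; see Hu et al. [15]. The next theorem finds the order needed here. Its division into small, intermediate and large values follows Erdős [16].

**Theorem 6.** *Let $\{\varepsilon_i\}$ be a mean zero WOD sequence satisfying (6), with $\sup_iE|\varepsilon_i|^{3p/2}<\infty$ for some $p\in[2,4]$. Let $\{\varepsilon_{ni}\}$ be any array allowed in (1). Under $(A_2)$,*

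$$\sum_nP\Big(\Big|\sum_{i=1}^nW_{ni}\varepsilon_{ni}\Big|\ge\eta r_n\Big)<\infty\quad\text{for every }\eta>0. \tag{18}$$

*Hence, under $(A_1)$–$(A_4)$, bounded third absolute moments give $m_n(x)\to m(x)$ a.s., and bounded sixth moments give $m_n(x)-m(x)=O(n^{-1/4})$ a.s.*

*Proof.* Each probability in (18) involves only one row, so we may replace $\varepsilon_{ni}$ by $\varepsilon_i$. Keep $w_{ni}$ and $X_{ni}$ from the previous proof, and put $q=3p/2$. For every $\lambda>0$, Markov's inequality and $(A_2)$ give

$$\sum_iP(w_{ni}\varepsilon_i>r_n/\lambda)\le C\Big(\frac\lambda{r_n}\Big)^q\Big(\frac{n^{-1/2}}{L_n}\Big)^{q-1}=\frac{C\lambda^qL_n^{1-q}}n, \tag{19}$$

with $C$ independent of $\lambda$.

Let $a_n=r_n/L_n^{1/3}$ and $Z_{ni}=\min\{(w_{ni}\varepsilon_i-b_n)^+,a_n\}$. Since $a_n/b_n=\log n$,

$$Ee^{Z_{ni}/(2b_n)}\le1+\sqrt n\,P(w_{ni}\varepsilon_i>b_n).$$

The $Z_{ni}$ again fall under case (U) or (L). By Markov's inequality, (5), and (19) with $\lambda=L_n$,

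$$P\Big(\sum_iZ_{ni}\ge\eta r_n\Big)\le g(n)\exp\Big\{-\frac{\eta L_n}2+\frac{CL_n}{\sqrt n}\Big\}\le Cg(n)e^{-\eta L_n/2}. \tag{20}$$

By (19) with $\lambda=L_n^{1/3}$,

$$P\Big(\max_iw_{ni}\varepsilon_i>a_n\Big)\le\frac{CL_n^{1-p}}n\le\frac C{nL_n}. \tag{21}$$

Outside the event in (21), $w_{ni}\varepsilon_i=X_{ni}+Z_{ni}$ for all $i$. The bounds (16), (20) and (21) are summable, so $\sum_nP(\sum_iw_{ni}\varepsilon_i\ge2\eta r_n)<\infty$. This holds for all four arrays and every $\eta>0$, which proves (18). The last assertion follows from the Borel–Cantelli lemma and (13), with $p=2$ and $p=4$. □

We finish with the nearest neighbor estimator. Let $A=[0,1]$ and $x_{ni}=i/n$. Give weight $1/k_n$ to the $k_n$ design points nearest to $x$, breaking ties by index, and weight $0$ to the others.

**Corollary 7.** *Suppose that $n^{1/2}L_n=O(k_n)$ and $k_n=O(n^{3/4})$, as holds for the choice $k_n=\lfloor n^{5/8}\rfloor$ of [1]. Then $(A_1)$–$(A_3)$ hold, so Theorems 5 and 6 apply to this estimator under their remaining hypotheses.*

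*Proof.* The weights are nonnegative, sum to $1$ and are at most $1/k_n$, which gives $(A_1)$ and $(A_2)$. Every point of positive weight is within $k_n/n=O(n^{-1/4})$ of $x$. Hence the sum in $(A_3)$ vanishes for $\sigma$ large enough. □

**Example 8.** Fix $p\in[2,4]$ and $\alpha>p$. Take $m=0$, $x=0$, and $k_n$ as in Corollary 7. Let all the $\varepsilon_{ni}$ be independent and symmetric, with $P(|\varepsilon_{ni}|>s)=s^{-\alpha}$ for $s\ge1$. This array is allowed in (1), with $g(n)=1$. Its entries have mean zero and finite moments of every order below $\alpha$, and

$$m_n(0)=\frac1{k_n}\sum_{i=1}^{k_n}\varepsilon_{ni}.$$

Fix $M>0$ and put $s_n=Mk_nr_n$. Then $s_n\to\infty$ and $k_ns_n^{-\alpha}=O(n^{1/2-\alpha/p})\to0$. So the probability that exactly one of the $k_n$ terms exceeds $s_n$ in modulus is asymptotic to $k_ns_n^{-\alpha}$. Given this event, symmetry shows that with probability at least $1/2$ the product of that term and the sum of the others is nonnegative. Thus, for large $n$,

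$$P(|m_n(0)|>Mr_n)\ge\tfrac13M^{-\alpha}k_n^{1-\alpha}r_n^{-\alpha}.$$

The rows are independent and $M$ is arbitrary, so the second Borel–Cantelli lemma gives

$$\limsup_{n\to\infty}\frac{|m_n(0)|}{r_n}=\infty\ \text{ a.s.}\qquad\text{whenever}\qquad\sum_nk_n^{1-\alpha}r_n^{-\alpha}=\infty. \tag{22}$$

(i) Take $k_n=\lfloor n^{5/8}\rfloor$. For $(p,\alpha)=(2,13/5)$ and for $(p,\alpha)=(4,13/3)$, the terms of the series in (22) are asymptotic to $1/n$. Hence Theorems 6 and 7 and Corollary 8 of [1] fail for general arrays.

(ii) Take $k_n\sim n^{1/2}L_n$. The terms are asymptotic to $n^{1/2-\alpha/p}L_n^{1-\alpha}$, so the series diverges for every $\alpha\in(p,3p/2)$. Hence the moment order $3p/2$ in Theorem 6 above cannot be replaced by any smaller order.
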